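\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\ten}[1]{\mathcal{#1}}
\newcommand{\bk}{{\bf k}}
\newcommand{\tk}{\widetilde{\bf k}}
\newcommand{\be}{{\bf e}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}

\begin{document}

\title{Knot Certificates and a Polynomial-Time Test for Positive Semi-Definite Hankel Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we prove that the positive semi-definiteness of an even order Hankel tensor can be tested in polynomial time, in the usual weak sense of convex optimization. Given the generating vector and $\varepsilon>0$, a deterministic algorithm either finds a vector at which the Hankel form is negative, or concludes that the form is at least $-\varepsilon$ on the unit sphere. Its running time is polynomial in the order, the dimension, the bit length of the data, and $\log(1/\varepsilon)$. In place of sums of squares we use certificates that are finite sets of knots, which extend the nodes of the augmented Vandermonde decomposition. We show that a certificate can be checked in polynomial time, and that every positive definite Hankel tensor has one whose size is logarithmic in its condition number. As consequences, the distance from a binary form to the cone of sums of $m^{\rm th}$ powers, and the $\ell_m$ operator norm of a Cauchy matrix, can be computed in polynomial time for even $m$.
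\end{abstract}

\section{Introduction}

Hankel tensors occur in signal processing, in exponential data fitting, and in moment problems. A real \emph{Hankel tensor} $\ten{H}$ of order $m$ and dimension $n\ge2$ is given by its \emph{generating vector} ${\bf h}=[h_0,\dots,h_{m(n-1)}]^\top$, and it induces the form
$$
\ten{H}\bx^m=\sum_{i_1,\dots,i_m=0}^{n-1}h_{i_1+\dots+i_m}x_{i_1}\cdots x_{i_m}.
$$
Throughout, $m$ is even. Let $\lambda_Z(\ten{H})$ be the minimum of this form over $\|\bx\|_2=1$, i.e., the smallest Z-eigenvalue. The tensor is \emph{positive semi-definite} if $\lambda_Z(\ten{H})\ge0$, and \emph{positive definite} if $\lambda_Z(\ten{H})>0$. For general symmetric tensors, testing positive semi-definiteness is NP-hard already when $m=4$ \cite{HL}.

Qi \cite{Qi} proved that $\ten{H}$ is positive semi-definite whenever the Hankel matrix generated by ${\bf h}$ is, and called such tensors \emph{strong}. Li, Qi, and Xu \cite{LQX} showed that strong Hankel tensors are sums of squares (SOS). They asked whether all positive semi-definite Hankel tensors are SOS, pointing out that this would give a polynomial-time test. Special cases were studied in \cite{CQW,WLQX}, and Qi, Cui, and Xu \cite{QCX} have reported a counterexample on the basis of a numerical computation. Ding, Qi, and Wei \cite{DQW} expressed $\ten{H}\bx^m$ by a convolution formula. They also proved that a Hankel tensor is strong exactly when it has an augmented Vandermonde decomposition with positive coefficients. These results give sufficient conditions, but they leave the complexity question open.

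In this paper, we answer that question without using sums of squares.

\begin{theorem}\label{thm_main}
There is a deterministic algorithm which, given an even $m$, an integer $n\ge2$, a rational generating vector ${\bf h}$, and a rational $\varepsilon\in(0,1)$, either
\begin{itemize}
\item[(a)] returns $\bx\in\mathbb{Q}^n$ with $\ten{H}\bx^m<0$, or
\item[(b)] asserts correctly that $\lambda_Z(\ten{H})\ge-\varepsilon$.
\end{itemize}
Its running time is polynomial in $m$, $n$, and the bit lengths of ${\bf h}$ and $\varepsilon$. If $\lambda_Z(\ten{H})\ge\varepsilon$, then it also returns an exact certificate of positive semi-definiteness, which can be verified in polynomial time.
\end{theorem}

The order is part of the input, and the dependence on the accuracy is through $\log(1/\varepsilon)$ rather than $1/\varepsilon$. Thus Hankel tensors of all even orders are tractable in the same sense as semi-definite programs. In particular, if $\lambda_Z(\ten{H})\neq0$, then its sign is found exactly in time polynomial in the input length and $\big|\log|\lambda_Z(\ten{H})|\big|$. We do not claim an exact test on the boundary of the cone, and our exponents are far from practical.

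Our certificates are finite sets of points on the projective line, which we call knots. A knot set determines exponentially many linear inequalities in ${\bf h}$, and together they imply positive semi-definiteness. The first property we will establish is that all these inequalities can be checked in polynomial time. The second is that few knots suffice: a positive definite Hankel tensor with condition number $1/\delta$ has a certificate of size polynomial in $m$, $n$, and $\log(1/\delta)$. The second property is what yields the logarithmic dependence on the accuracy.

Several ingredients are adapted from classical ones. Products over consecutive knots are the dual polynomials of B-splines \cite{Marsden}, and Lemma \ref{lem_refine} is a version of knot insertion \cite{Boehm}. For $m=2$, our configurations are those of Gale's evenness condition \cite{Gale}. Section 3 is modelled on the greedy algorithm and the Lov\'asz extension for submodular functions \cite{Edmonds,Lovasz}, and it uses Tietze's passage from local to global convexity \cite{Tietze}. A monotone decomposition of similar flavour is known for martingale couplings \cite{JS}. Lemma \ref{lem_sign} is a discrete form of P\'olya's factorization argument for disconjugate differential equations \cite{Polya}.

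The rest of the paper is arranged as follows. Section 2 introduces knot certificates. In Section 3, we prove a convexity theorem and use it to check certificates. In Section 4, we show that short certificates exist. Section 5 presents the algorithm and proves Theorem \ref{thm_main}. Section 6 contains examples, and Section 7 a conjecture.

\section{Knot Certificates of Hankel Tensors}

This section defines the certificates, and shows that being a certificate is inherited by larger knot sets.

\subsection{Hankel Tensors and Binary Forms}

Put $d=n-1$ and $N=md$. Let $V_k$ be the space of real forms of degree $k$ in $(\xi,\zeta)$. We view them as functions of $\theta$ through $(\xi,\zeta)=(\cos\theta,\sin\theta)$, with the norm $\|f\|=\max_\theta|f(\theta)|$. Define a linear functional $L$ on $V_N$ by $L(\xi^{N-j}\zeta^j)=h_j$. The convolution formula of \cite{DQW} says that
$$
\ten{H}\bx^m=L(p_\bx^m),\qquad p_\bx=\sum_{i=0}^dx_i\xi^{d-i}\zeta^i .
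$$
We write $\|L\|$ for the dual norm, and $\mu(L)=\min\{L(p^m):p\in V_d,\ \|p\|=1\}$.

All constants in $O(\cdot)$ are absolute. A positive number is \emph{moderate} if the absolute value of its logarithm is $O(N\log N)$. By standard estimates for polynomials, the following numbers are moderate: the ratio $\|p_\bx\|^m/\|\bx\|_2^m$, the ratio of $\|f\|$ to the coefficient norm of $f\in V_N$, and the norm of any product of $N$ factors $\sin(\theta-r)$. In particular, $\mu(L)$ and $\lambda_Z(\ten{H})$ differ by a moderate factor.

For $u\in[0,1)$, let $\theta(u)\in[0,\pi)$ be the argument of the vector $(1-2u,\,1-|1-2u|)$. This is a bi-Lipschitz parametrization of $\mathbb{R}/\pi\mathbb{Z}$. The points of $\mathbb{D}_j=\{\theta(a2^{-j}):0\le a<2^j\}$ are called \emph{dyadic}, and arcs are always bisected in the parameter $u$. If $r$ is dyadic, then $\sin(\theta-r)$ is a positive multiple of a rational form. Moreover, $\sin^m(\theta-r)$ and the evaluation at $r$ on $V_N$ are rational.

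Let $S=\mathbb{D}_{j_0}$, where $N<2^{j_0}\le2N$, and put
$$
E(f)=\sum_{\theta\in S}f(\theta),\qquad\text{so that }\|E\|\le2N .
$$
By Lagrange interpolation on $S$, there is a moderate rational number $\omega<1$ such that
\begin{equation}\label{eq_omega}
E(p^m)\ge\omega\|p\|^m,\qquad E(P)\ge\omega,\qquad\|P\|\ge\omega
\end{equation}
for all $p\in V_d$, and for all products $P$ of $N$ factors $\sin(\theta-r)$ that are nonnegative on $S$.

\subsection{Block Forms}

A \emph{knot set} is a finite set $T\subset\mathbb{R}/\pi\mathbb{Z}$ with $M>N$ elements. List its lifts as an increasing sequence $(\theta_j)_{j\in\mathbb{Z}}$, so that $\theta_{j+M}=\theta_j+\pi$. Put
$$
\ell_j=\sin(\theta-\theta_j),\qquad B_\tau=\ell_{\tau+1}\ell_{\tau+2}\cdots\ell_{\tau+m}.
$$
We call $B_\tau$ the \emph{block} at position $\tau$. Since $m$ is even, $B_{\tau+M}=B_\tau$, and $B_\tau$ is positive at every knot which is not one of its roots. Any $m+1$ consecutive blocks form a basis of $V_m$. Indeed, the values of $B_\tau,\dots,B_{\tau+m}$ at $\theta_{\tau+m+1},\dots,\theta_{\tau+2m+1}$ form a nonsingular triangular matrix.

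A \emph{configuration} is a vector $\bk\in\mathbb{Z}^d$ with
$$
k_{i+1}\ge k_i+m\quad(i=1,\dots,d),\qquad\text{where }k_{d+1}:=k_1+M .
$$
Its \emph{block form} is $P_\bk=B_{k_1}\cdots B_{k_d}\in V_N$. Thus the roots of a block form are $d$ disjoint groups of $m$ consecutive knots. Let $C(T)$ be the polyhedral cone generated by the block forms. We call $T$ a \emph{certificate} of $L$ if $L\ge0$ on $C(T)$.

\subsection{Coarse Implies Fine}

\begin{lemma}\label{lem_refine}
Let $T$ be a knot set.
\begin{itemize}
\item[(i)] If $T\subset T'$, then $C(T')\subset C(T)$.
\item[(ii)] If $p=\prod_{i=1}^d\sin(\theta-r_i)$, then $p^m-2^{-N}\widehat p^{\,m}\in C(T)$ for some product $\widehat p$ of $d$ factors $\ell_j$.
\item[(iii)] $p^m\in C(T)$ for every $p\in V_d$. Hence a Hankel tensor with a certificate is positive semi-definite.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We may assume that $T'=T\cup\{r\}$ with $r\notin T$. A block form of $T'$ that does not vanish at $r$ is a block form of $T$. If it vanishes at $r$, consider the maximal run of consecutive roots that contains $r$. Its length is a multiple of $m$. Let $r_-<r<r_+$ be the two knots adjacent to this run. Since $|T'|\ge N+2$, we have $r_+-r_-<\pi$. Therefore $\sin(\theta-r)$ is a positive combination of $\sin(\theta-r_-)$ and $\sin(\theta-r_+)$. Substituting either of these for $\sin(\theta-r)$ gives a block form of $T$.

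(ii) If $\theta_a\le r_i<\theta_{a+1}$, then $\sin(\theta-r_i)=\alpha\ell_a+\beta\ell_{a+1}$ with $\alpha,\beta\ge0$ and $\alpha+\beta\ge1$. Expand $p^m$ accordingly. In each term, an arc containing $q$ of the roots contributes a factor $\ell_a^j\ell_{a+1}^{qm-j}$. This is a limit of products over $qm$ new knots inserted in that arc. So each term lies in the closed cone $C(T)$, by (i). Choosing the larger of $\alpha,\beta$ for each root gives a term $\widehat p^{\,m}$ with coefficient at least $2^{-N}$.

(iii) The expansion in (ii) covers real-rooted $p$. For linear forms $u_1,u_2$, the power $(u_1^2+u_2^2)^m$ is a positive multiple of $\int_0^\pi(u_1\cos\varphi+u_2\sin\varphi)^{2m}d\varphi$. Hence every $p^m$ is an integral of $m^{\rm th}$ powers of real-rooted forms.
\end{proof}

\section{The First Property: Certificates Can Be Checked}

In this section, we lift the block forms to a larger space, in which they generate a cone that is triangulated by chains.

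\subsection{The Lattice of Configurations}

The configurations form a distributive lattice under the componentwise minimum $\wedge$ and maximum $\vee$. If $\bk<\bk'$, then $\bk+\be_i$ is a configuration for some $i$ with $k_i<k_i'$. Otherwise, $k_i<k_i'$ would imply $k_{i+1}=k_i+m<k_{i+1}'$, and going around the circle would give $M=N$. Thus the covering relations are the steps $\bk\to\bk+\be_i$. Such a step replaces the factor $\ell_a$, $a=k_i+1$, by $\ell_b$, $b=a+m$. We call it the \emph{move} $(a,b)$, where both indices may be shifted by $M$.

Two moves $(a,b)$ and $(c,e)$ that can be made in either order give a \emph{square} of configurations, labelled $00,10,01,11$. Their indices can be chosen with $a<b<c<e<a+M$. Writing $[ab]=\sin(\theta_b-\theta_a)$, we have the identity
$$
[be]\ell_a\ell_c+[ac]\ell_b\ell_e=[ae]\ell_b\ell_c+[bc]\ell_a\ell_e ,
$$
as one checks at $\theta_a$, $\theta_b$, and $\theta_c$. Therefore
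\begin{equation}\label{eq_square}
[be]P_{00}+[ac]P_{11}=[ae]P_{10}+[bc]P_{01},
\end{equation}
and all four coefficients are positive.

Define a vector $\bv_\bk$, with coordinates $(i,j)\in\{1,\dots,d\}\times\mathbb{Z}$, by
$$
\bv_\bk(i,j)=\begin{cases}P_\bk(\theta_j),&k_i+m<j\le k_{i+1},\\0,&\text{otherwise.}\end{cases}
$$
The entries in the first case are positive. Summing over $i$, and over $j$ in a residue class modulo $M$, recovers the values of $P_\bk$ on $T$. Since $M>N$, it follows that $L(P_\bk)$ is a linear function of $\bv_\bk$.

Fix an interval $\ten{I}=[\bk^-,\bk^+]$ of the lattice, and let $\ten{X}$ be the span of $\{\bv_\bk:\bk\in\ten{I}\}$. Recall that any two maximal chains of a finite distributive lattice are connected by \emph{flips}, each of which exchanges $10$ and $01$ in a square.

\begin{lemma}\label{lem_lift}
\begin{itemize}
\item[(i)] The relation \eqref{eq_square} also holds for the vectors $\bv_\bk$.
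\item[(ii)] The vectors of any maximal chain of $\ten{I}$ form a basis of $\ten{X}$.
\item[(iii)] The support of a positive combination of vectors $\bv_\bk$ determines the meet and the join of the configurations occurring in it.
\item[(iv)] A vector is a positive combination of the vectors of a chain in at most one way.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Suppose that $k_i+m<j\le k_{i+1}$ holds at one corner of the square. At any corner where it fails, $\theta_j$ is a root of the block form. So the coordinate $(i,j)$ equals $P(\theta_j)$ at all four corners.

(ii) If a chain passes from $\bk$ to $\bk+\be_i$, then the coordinate $(i,k_i+m+1)$ is positive in $\bv_\bk$ and zero in all later vectors. This proves independence. By (i), a flip does not change the span.

(iii) For configurations $\bk$ and $\bk'$, we claim that
\begin{equation}\label{eq_supp}
\bk'\le\bk\iff k_i'+m<j\ \text{ for all }(i,j)\in{\rm supp}\,\bv_\bk .
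\end{equation}
The right side says that $k_i'\le k_i$ whenever $k_{i+1}>k_i+m$, and at least one such $i$ exists. For the other indices, use $k_i'\le k_{i+1}'-m\le k_{i+1}-m=k_i$, going backwards around the circle. Similarly, $\bk'\ge\bk$ if and only if $j\le k'_{i+1}$ on ${\rm supp}\,\bv_\bk$. So the support of a positive combination determines the common lower and upper bounds of its configurations.

(iv) Let $\by$ be the vector. The least element $\bk$ of the chain is determined by (iii). By \eqref{eq_supp} applied to the next element, some coordinate is positive in $\bv_\bk$ and zero in all later vectors. Hence the coefficient of $\bv_\bk$ is the largest $c$ with $\by-c\bv_\bk\ge0$. Subtract this term and repeat.
\end{proof}

\subsection{A Convexity Theorem}

Each chain of $\ten{I}$ generates a simplicial cone. By Lemma \ref{lem_lift}, these cones meet in common faces, and the maximal ones have full dimension in $\ten{X}$. Let $\ten{U}$ be their union.

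\begin{theorem}\label{thm_convex}
The set $\ten{U}$ is convex. Hence it is the cone generated by all the $\bv_\bk$ with $\bk\in\ten{I}$.
\end{theorem}

\begin{proof}
By \eqref{eq_square}, two maximal cones related by a flip lie on opposite sides of their common facet. So the interior of $\ten{U}$ is connected.

We first show that $\ten{U}$ is convex near each relative interior point of a cone of codimension at most two. Only codimension two needs an argument. Such a cone comes from a chain with two ranks missing. We project the maximal cones containing it to the two-dimensional quotient by its span.

If the missing ranks are not consecutive, then each is filled independently in one or two ways, and two ways give opposite rays. The union is a quadrant, a half-plane, or the plane.

If the missing ranks are the first two or the last two, then they belong to an interval of length two, which is a chain or a square. A chain gives one sector. For a square, \eqref{eq_square} shows that the ray common to the two sectors lies between the other two rays. So the union is convex.

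Otherwise, the missing ranks lie inside an interval of length three, which is described by a partial order on three moves. If the moves are totally ordered, there is one sector. If one move precedes or follows two incomparable moves, the argument for a square applies. If all three are incomparable, every ray has a sector on each side, and the union is the plane.

In the remaining case, $(a,b)$ must precede $(a',b')$, and $(c,e)$ is incomparable with both. Either $(a',b')$ moves the same block again, so that $b'=b+1$, or it moves the preceding block onto the vacated knot, so that $b'=a$. In both cases $[ab']\ge0$. Label the six configurations $00,10,20,01,11,21$. Modulo $\bv_{00}$ and $\bv_{21}$, the two squares give
$$
[bc]\bv_{01}=[ac]\bv_{11}-[ae]\bv_{10},\qquad[a'e]\bv_{20}=[b'e]\bv_{10}-[b'c]\bv_{11}.
$$
Consider the linear functional with the positive values $[ac]$ at $\bv_{10}$ and $[ae]$ at $\bv_{11}$. It vanishes at $\bv_{01}$, and its value at $[a'e]\bv_{20}$ is
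$$
[b'e][ac]-[b'c][ae]=[ab'][ce]\ge0 .
$$
Thus the three successive sectors bounded by $\bv_{20},\bv_{10},\bv_{11},\bv_{01}$ lie in a half-plane, and their union is convex.

Now take generic interior points $\by_0$ and $\by$ of $\ten{U}$. Join them by a polygonal path $\by_0,\by_1,\dots,\by$ in the interior. We choose its vertices generically, so that no triangle $\by_0\by_t\by_{t+1}$ meets a cone of codimension three or more. Let $\bz$ travel along the path, and suppose that there is a first $\bz$ for which $[\by_0,\bz]$ is not in the interior. This segment still lies in the closed set $\ten{U}$. Its boundary point nearest to $\by_0$ lies strictly between nearby interior points and nearby points of $\ten{U}$, which contradicts local convexity. Hence $[\by_0,\by]\subset\ten{U}$, and the theorem follows by taking limits.
\end{proof}

We call $\bk$ a \emph{zero} of $L$ if $L(P_\bk)=0$.

\begin{corollary}\label{cor_lattice}
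If $T$ is a certificate of $L$, then the zeros of $L$ are closed under $\wedge$ and $\vee$.
\end{corollary}

\begin{proof}
Let $\bk$ and $\bk'$ be zeros. By Theorem \ref{thm_convex}, $\bv_\bk+\bv_{\bk'}$ is a positive combination of the vectors of a chain, all of whose elements must be zeros. By Lemma \ref{lem_lift}(iii), this chain runs from $\bk\wedge\bk'$ to $\bk\vee\bk'$.
\end{proof}

\subsection{Checking a Knot Set}

\begin{theorem}\label{thm_check}
Given a rational $L$ and a dyadic knot set $T$, one can decide in polynomial time whether $T$ is a certificate of $L$. If it is not, one can find $\bk$ with $L(P_\bk)<0$.
\end{theorem}

\begin{proof}
Take $k_i^-=(i-1)m$ and $k_i^+=k_i^-+2M$. Then $\ten{I}$ contains a configuration for every block form, and it has length $r=2Md$. After positive rescaling, the $\bv_\bk$ are rational vectors of polynomial bit length with $O(Md)$ relevant coordinates.

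We construct a separation oracle for $\ten{U}$. A vector outside $\ten{X}$ is separated by linear algebra. For $\by\in\ten{X}$, start with $\bk^0=\bk^-$ and $\by^0=\by$. At step $t<r$, among all $i$ with $\bk^t+\be_i\in\ten{I}$, choose one minimizing
$$
c_t=\by^t(i,k_i^t+m+1)\,/\,\bv_{\bk^t}(i,k_i^t+m+1).
$$
Put $\bk^{t+1}=\bk^t+\be_i$ and $\by^{t+1}=\by^t-c_t\bv_{\bk^t}$. By the triangularity in Lemma \ref{lem_lift}(ii), $\by^r=c_r\bv_{\bk^r}$ for some $c_r$, and $c_0,\dots,c_r$ are the coordinates of $\by$ in the basis of this chain. In particular, they have polynomial bit length. If they are all nonnegative, then $\by\in\ten{U}$.

Suppose that $c_t<0$. If the chain could be flipped at $\bk^t$, then the move made at step $t$ would have been available at step $t-1$, and the choice of $c_{t-1}$ would give $c_t\ge0$. So the facet omitting $\bv_{\bk^t}$ belongs to only one maximal cone, and it lies on the boundary of $\ten{U}$. By Theorem \ref{thm_convex}, the $t^{\rm th}$ coordinate functional of this basis is nonnegative on $\ten{U}$. It therefore separates $\by$ from $\ten{U}$.

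Over a rational polytope whose vertices have polynomial bit length, exact separation in polynomial time implies exact linear optimization in polynomial time \cite[Theorem 6.4.9]{GLS}. We use this to minimize $L$ over the points of $\ten{U}$ with coordinate sum one. If the minimum is negative, then the chain constructed above from a minimizer contains the required $\bk$.
\end{proof}

\section{The Second Property: Certificates Can Be Short}

We will start from a very fine certificate and try to merge its knots. Every failed attempt produces a zero, and most of this section is spent on counting these zeros.

\subsection{Reduction to One Period}

Let $\bk^\circ$ be a zero of $L$, and write $P^\circ=P_{\bk^\circ}$. The shift $\sigma\bk=(k_2,\dots,k_d,k_1+M)$ is a lattice automorphism which preserves block forms. In this section,
$$
\ten{I}=[\bk^\circ,\sigma\bk^\circ],\qquad J(f)=\sum_{\theta\in T,\ P^\circ(\theta)=0}f(\theta).
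$$
Note that $J(P_\bk)\ge0$, with equality only for the shifts $\bk=\sigma^j\bk^\circ$, $j\in\mathbb{Z}$.

\begin{lemma}\label{lem_local}
If $L(P_\bk)\ge0$ for all $\bk\in\ten{I}$, then $T$ is a certificate of $L$.
\end{lemma}

\begin{proof}
Otherwise, take the least $\gamma>0$ such that $T$ is a certificate of $L+\gamma J$. This functional has a zero $\bk$ with $L(P_\bk)<0$. Its only zeros in each interval $\sigma^j\ten{I}$ are the two endpoints. Let $j$ be the largest integer with $\sigma^j\bk^\circ\le\bk$. By Corollary \ref{cor_lattice}, $\bk\wedge\sigma^{j+1}\bk^\circ$ is a zero, so it equals $\sigma^j\bk^\circ$. Since $\sigma$ strictly increases every component, $\bk=\sigma^j\bk^\circ$. This contradicts $L(P_\bk)<0$.
\end{proof}

The \emph{gap} $\Omega_i$ is the open arc from the last root of block $i$ of $P^\circ$ to the first root of the next block. For $\bk\in\ten{I}$, only block $i$ can have a root in $\Omega_i$. A position $\tau$ of block $i$ is \emph{inner} if all roots of $B_\tau$ lie in $\Omega_i$, that is, $k_i^\circ+m\le\tau\le k^\circ_{i+1}-m$. When $i$ is understood, $\bk[\tau]$ denotes $\bk$ with $k_i$ replaced by $\tau$. If $\bk\in\ten{I}$ and $\tau$ is inner, then $\bk[\tau]\in\ten{I}$.

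A zero $\bk$ is \emph{flat at $i$} if $L(uP_\bk/B_{k_i})=0$ for all $u\in V_m$. A pair $(i,\tau)$ is \emph{active} if some zero $\bk\in\ten{I}$ with $k_i=\tau$ is not flat at $i$.

\subsection{A Lemma on Sign Changes}

In the next two subsections, vectors and matrices carry the $\infty$-norm.

\begin{lemma}\label{lem_sign}
Let $\bz^t=A_t\bz^{t-1}\in\mathbb{R}^q$, where $\sum_t\|A_t-I\|\le1/2$. Suppose that each $A_t$ is either lower triangular, or unit upper bidiagonal with a non-positive superdiagonal. Then the first component of $\bz^t$ goes from nonnegative to negative and back at most $(q-1)/2$ times.
\end{lemma}

\begin{proof}
Since $\|A_t\cdots A_1-I\|<1$, this product has positive leading principal minors. So it factors uniquely as $K_tU_t$, with $K_t$ lower triangular with a positive diagonal and $U_t$ unit upper triangular.

If $A_t$ is lower triangular, then $U_t=U_{t-1}$. Otherwise, $U_tU_{t-1}^{-1}=K_t^{-1}A_tK_{t-1}$ is unit upper triangular by the left side. By the right side, it vanishes above the superdiagonal and is non-positive on it. Put ${\bf w}^t=U_t\bz^0$. Then $w_1^t$ has the sign of $z_1^t$, the increment $w_l^t-w_l^{t-1}$ is a non-positive multiple of $w_{l+1}^{t-1}$, and $w_q^t$ is constant.

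If there are $R\ge1$ excursions, then $q\ge2$ and $w_2$ takes $2R$ values of strictly alternating signs. Hence $w_3$ takes $2R-1$ such values, and so on. For $w_q$ this gives $2R-q+2\le1$.
\end{proof}

\subsection{Counting Active Pairs}

In this subsection, $T$ is a certificate of $L$, and every knot in a gap has distance at least $\rho$ from the ends of that gap, where $0<\rho\le1/2$. Put $\eta=c_0/N$, where $c_0>0$ is a sufficiently small absolute constant.

Partition the part of each gap at distance at least $\rho$ from its ends into $O(\eta^{-2}\log(1/\rho))$ arcs, called \emph{cells}, so that a cell at distance $D$ from the ends has length at most $\eta^2D/2$. We sort the positions $\tau\in[k_i^\circ,k_{i+1}^\circ]$ of block $i$ into classes. For each cell of $\Omega_i$, the positions for which $\theta_\tau,\dots,\theta_{\tau+m+1}$ all lie in that cell form one class. Every other position is a class by itself. Over all blocks, there are $O(N^3\log(1/\rho))$ classes.

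The zeros in $\ten{I}$ form a sublattice $\ten{Z}$. Fix a maximal chain of $\ten{Z}$, and cut it wherever some block changes its class. This gives $O(N^3\log(1/\rho))$ pieces, which we call \emph{windows}. A block that moves within a window stays in one cell. So the lattice interval between the two ends of a window is a product of integer intervals. We call it the \emph{box} of the window.

\begin{lemma}\label{lem_window}
For all but at most $N$ of the consecutive pairs $\bk<\tk$ in a window, the whole interval $[\bk,\tk]$ consists of zeros.
\end{lemma}

\begin{proof}
\emph{Step 1: Coordinates near one block.} Fix a block $i$ that moves in the window. Let $\theta_*$ be a point of its cell, and let $D$ be the distance from this cell to the ends of $\Omega_i$. Put
$$
s=\frac{\tan(\theta-\theta_*)}{\eta D},\qquad\Lambda(f)=L\big(\cos^N(\theta-\theta_*)f(s)\big)\quad(\deg f\le N).
$$
Take the knots outside $\Omega_i$ in $(\theta_*,\theta_*+\pi)$. Then
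$$
\frac{\ell_j}{\cos(\theta-\theta_*)}=
\begin{cases}
\eta D\cos(\theta_j-\theta_*)\,(s-s(\theta_j)),&\theta_j\text{ in the cell},\\
-\sin(\theta_j-\theta_*)\,(1+\alpha s),&\theta_j\text{ outside }\Omega_i,
\end{cases}
$$
where $\alpha=-\eta D\cot(\theta_j-\theta_*)$. We have $|s(\theta_j)|\le\eta$ in the first case and $|\alpha|\le\eta$ in the second, and $\alpha$ increases with $\theta_j$. Thus, on the box,
$$
L(P_\bk)=w_\bk\,g,\qquad g=\Lambda\big((s-s_1)\cdots(s-s_m)Q\big)\ge0 .
$$
Here $s_1<\dots<s_m$ are the roots of block $i$, $Q$ is the product of the factors $1+\alpha s$ of the other blocks, and $w_\bk>0$. A root of another moving block stays in a cell of length at most $\eta^2D'/2$, whose distance from $\theta_*$ is at least $D'$. Hence $\log w_\bk$ varies by $O(N\eta^2)$ on the box.

Let $s_0$ and $s_{m+1}$ be the knots adjacent to block $i$, and define $\by\in\mathbb{R}^m$ by
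$$
y_l=\Lambda(W_lQ),\qquad W_l=\prod_{j=l}^{m-1}(s-s_j),\qquad l=1,\dots,m .
$$
When block $i$ advances by one position, the new values are
\begin{equation}\label{eq_own}
y_l'=y_l-(s_m-s_l)y_{l+1}\ \ (l<m),\qquad y_m'=y_m,\qquad g'=g-(s_{m+1}-s_1)y_1'.
\end{equation}
At a zero, $g=0$, while $g\ge0$ at the two neighbouring positions. So $y_1\ge0\ge y_1'$, that is,
\begin{equation}\label{eq_zero}
0\le y_1\le(s_m-s_1)y_2\qquad\text{at a zero.}
\end{equation}

\emph{Step 2: Moving the other blocks.} Let $X$ be the lower bidiagonal matrix with diagonal $s_m,s_1,\dots,s_{m-1}$ and with ones on the subdiagonal. Then $\|X\|\le2$ and $\Lambda(sW_lQ)=(X\by+g\be_1)_l$.

Take two comparable elements of the box with the same $i^{\rm th}$ component. Pass from the smaller to the larger by making all the moves of block $i+1$, then those of block $i+2$, and so on around the circle. Suppose that move $t$ replaces $1+\alpha_ts$ by $1+\beta_ts$, for $t=1,\dots,r$. Our choice of order ensures that
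$$
\alpha_t<\beta_t\quad(1\le t\le r),\qquad\alpha_t<\beta_{t+1}\quad(1\le t<r).
$$
Write $Q_t,\by^t,g_t$ for the values after $t$ moves. Multiplying $Q_t(1+\alpha_ts)=Q_{t-1}(1+\beta_ts)$ by $W_l$ and applying $\Lambda$, we get
$$
(I+\alpha_tX)\by^t+\alpha_tg_t\be_1=(I+\beta_tX)\by^{t-1}+\beta_tg_{t-1}\be_1 .
$$
Multiply by the inverse of $Q_t(X)(I+\alpha_tX)$, sum over $t$, and collect the coefficient of each $g_t$. With $\alpha_0=\beta_{r+1}=0$, the result is
\begin{equation}\label{eq_sweep}
\by^r=A\by^0+\sum_{t=0}^r(\beta_{t+1}-\alpha_t)\,g_t\,R_t(X)\be_1,
\end{equation}
where
$$
A=\prod_{t=1}^r(I+\beta_tX)(I+\alpha_tX)^{-1},\qquad R_t=\frac{Q_r}{Q_t\,(1+\alpha_ts)(1+\beta_{t+1}s)} .
$$
Put $\nu=\sum_{t=1}^r(\beta_t-\alpha_t)$. This is the increase in the sum of the parameters $\alpha$ of $Q$, so it is additive along chains and at most $2N\eta$. The matrices $A$ and $R_t(X)$ are lower triangular, and
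\begin{equation}\label{eq_bounds}
A=I+O(\nu),\qquad R_t(X)=I+O(N\eta),\qquad\sum_{t=0}^r|\beta_{t+1}-\alpha_t|\le\nu+4\eta .
\end{equation}

\emph{Step 3: The component $y_2$ is rarely negative.} Let $\bk\le\tk$ be any two zeros in the window. For $k_i\le\tau\le\widetilde k_i$, let $\by(\tau)$ and $\widetilde\by(\tau)$ be the vectors of $\bk[\tau]$ and $\tk[\tau]$. Let $\Delta$ be the sum of $s_{m+1}-s_0$ over these positions, so that $\Delta=O(m\eta)$. Let $\kappa$ be the largest of the numbers $|y_2(\tau)|$ and $|\widetilde y_2(\tau)|$, and fix a position $\tau^*$ where it is attained.

By \eqref{eq_own} and \eqref{eq_zero}, all the $y_1(\tau)$ and $\widetilde y_1(\tau)$ are $O(\Delta\kappa)$. Hence $g=O(\Delta^2\kappa)$ at $\bk[\tau^*]$ and at $\tk[\tau^*]$. Apply \eqref{eq_sweep} to these two configurations and take the first component. The terms with $t=0$ and $t=r$ are $O(\Delta\kappa)$. The other terms are nonnegative, and $R_t(X)_{11}\ge1/2$. Therefore
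$$
\sum_{t=0}^r|\beta_{t+1}-\alpha_t|\,g_t=O(\Delta\kappa).
$$
Write $\bz=[y_2,\dots,y_m]^\top$. The remaining components of \eqref{eq_sweep} now give
$$
\widetilde\bz(\tau^*)=A'\bz(\tau^*)+O(\Delta\kappa),
$$
where $A'=I+O(\nu)$ is lower triangular. The first component of this equation and the choice of $\tau^*$ show that $|y_2(\tau^*)|\ge\kappa/2$. We can therefore absorb the error term into the first column of $A'$:
\begin{equation}\label{eq_transfer}
\widetilde\bz(\tau^*)=A''\bz(\tau^*),\qquad A''=I+O(\nu+\Delta)\ \text{ lower triangular.}
\end{equation}
We call $\bz(k_i),\dots,\bz(\tau^*),\widetilde\bz(\tau^*),\dots,\widetilde\bz(\widetilde k_i)$ the \emph{route} from $\bk$ to $\tk$.

Join the two ends of the window by routes. Use one route for each consecutive pair in which block $i$ moves, and one for each maximal stretch in which it stays fixed. Each position belongs to at most three routes, so the numbers $\nu+\Delta$ add up to $O(N\eta)$. The other steps are the upper bidiagonal steps \eqref{eq_own}, whose distances from $I$ add up to $O(m\eta)$. So Lemma \ref{lem_sign} applies with $q=m-1$.

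Call a consecutive pair \emph{bad for $i$} if block $i$ moves in it and $y_2$ is negative somewhere on its route. By \eqref{eq_zero}, $y_2\ge0$ at both ends of every route. Hence fewer than $m$ pairs are bad for $i$, and at most $N$ pairs are bad for some block.

\emph{Step 4: The remaining pairs.} Let $\bk<\tk$ be a consecutive pair that is bad for no block. Let $i$ be a block that moves in it, and let $\Gamma$ be the maximum of $g$ on $[\bk,\tk]$. By \eqref{eq_sweep} and \eqref{eq_bounds}, advancing the other blocks inside this interval multiplies $y_1$ by a factor in $[1/2,2]$ and adds $O(N\eta\Gamma)$.

Put $\tau_1=\max(\tau^*,k_i+1)$. Since $y_2\ge0$ on the route, \eqref{eq_own} and \eqref{eq_zero} give
$$
y_1(\tau_1)\le y_1(\tau)\le0\quad(k_i<\tau\le\tau_1),\qquad
\widetilde y_1(\tau_1)\ge\widetilde y_1(\tau)\ge0\quad(\tau_1\le\tau\le\widetilde k_i).
$$
As $y_1(\tau_1)$ and $\widetilde y_1(\tau_1)$ have opposite signs, the preceding paragraph shows that both are $O(N\eta\Gamma)$. The same bound then holds for all the displayed values. Comparing with $\bk[\tau]$ or $\tk[\tau]$, it holds for $y_1$ at every element of $[\bk,\tk]$ whose $i^{\rm th}$ component exceeds $k_i$.

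By \eqref{eq_own}, any displacement of block $i$ inside $[\bk,\tk]$ thus changes $g$ by $O(mN\eta^2\Gamma)$. Let $\Gamma_0$ be the maximum of $L(P)$ on $[\bk,\tk]$. By the estimate for $w_\bk$, such a displacement changes $L(P)$ by $O(mN\eta^2\Gamma_0)$. Every element of the interval is reached from the zero $\bk$ by at most $d$ displacements. So $\Gamma_0=O(N^2\eta^2)\Gamma_0$, which forces $\Gamma_0=0$ when $c_0$ is small.
\end{proof}

\begin{theorem}\label{thm_count}
Under the assumptions of this subsection, the number of active pairs is $O(N^5\log(1/\rho))$.
\end{theorem}

\begin{proof}
Fix a block $i$.

Case 1: Some $\bk'\in\ten{Z}$ is flat at $i$. Then $\bk'[\tau]$ is a zero for all inner $\tau$. Let $\bk\in\ten{Z}$ satisfy $k_i^\circ+2m\le k_i\le k_{i+1}^\circ-2m$, and put $\bk''=\bk\wedge\bk'$. The configurations $\bk''[\tau]=\bk\wedge\bk'[\tau]$ are zeros for $k_i-m\le\tau\le k_i$. Since these $m+1$ blocks span $V_m$, $\bk''[\tau]$ is a zero for all inner $\tau$. Hence $\bk[\tau]=\bk\vee\bk''[\tau]$ is a zero for $k_i\le\tau\le k_i+m$, and $\bk$ is flat at $i$. So at most $4m$ pairs $(i,\tau)$ are active.

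Case 2: No element of $\ten{Z}$ is flat at $i$. Every position taken by block $i$ on $\ten{Z}$ is taken on our maximal chain. Indeed, if $\bk<\tk$ were consecutive in the chain and $\bk'\in\ten{Z}$ satisfied $k_i<k_i'<\widetilde k_i$, then the zero $(\bk'\vee\bk)\wedge\tk$ would lie strictly between them.

Cut each window at the exceptional pairs of Lemma \ref{lem_window}, into at most $N+1$ runs. By the maximality of the chain, consecutive elements of a run differ by one move. By Lemma \ref{lem_lift}(ii), the whole interval between the ends of a run then consists of zeros. If block $i$ took $m+1$ positions in a run, the first element of the run would be flat at $i$. So block $i$ takes at most $m(N+1)$ positions in each window.

Summing over the windows and the $d$ blocks gives the bound.
\end{proof}

\subsection{Short Certificates of Positive Definite Hankel Tensors}

\begin{theorem}\label{thm_short}
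Let $\|L\|\le1$ and $\mu(L)\ge\delta$, where $0<\delta\le1/2$. Put $\chi=N\log N+\log(1/\delta)$. Then $L$ has a certificate which contains $S$ and has $O(N^7\chi)$ knots.
\end{theorem}

\begin{proof}
A block form $P_\bk$ of $\mathbb{D}_j$ lies within $O(N^22^{-j})$ of the power $(\ell_{k_1+1}\cdots\ell_{k_d+1})^m$, on which $L\ge\delta\omega$. So, for some $j=O(\chi)$, $L$ is positive on all block forms of $T_0=\mathbb{D}_j\supset S$. Let $\rho\le1/2$ be the least distance between knots of $T_0$. Then $\log(1/\rho)=O(\chi)$.

Let $\lambda>0$ be the minimum of $L(P)/E(P)$ over the block forms of $T_0$, attained at $P^\circ$. Define $J$ and the gaps from $P^\circ$, and put
$$
L_\gamma=L-\lambda E+\gamma J\qquad(\gamma>0).
$$
Then $L_\gamma(P^\circ)=0$, and $T_0$ is a certificate of $L_\gamma$. Call a knot set \emph{admissible} if it consists of the roots of $P^\circ$ and of knots in the gaps at distance at least $\rho$ from their ends. Let $M(\gamma)$ be the least size of an admissible certificate of $L_\gamma$. This integer is non-increasing in $\gamma$ and at most $|T_0|$, so it is constant for small $\gamma$.

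Fix $\gamma$ so small that $M(\gamma)=M(2\gamma)$ and that $\lambda E-\gamma J$ is a positive combination of the evaluations on $S$. The latter is possible because these evaluations span the dual of $V_N$.

Start with an admissible certificate $T$ of $L_\gamma$ of size $M(\gamma)$, with all knots unmarked. As long as some gap $\Omega_i$ contains $m+1$ consecutive unmarked knots, we perform a \emph{round}, in which these knots are contracted linearly towards their mean. This preserves admissibility and the order of the knots.

We claim that the set stops being a certificate before the knots collide. Suppose not. Then $L_\gamma\ge0$ at the limits of all the $P_\bk$ with $\bk\in\ten{I}$. Hence $L_{2\gamma}=L_\gamma+\gamma J$ is positive at these limits, except at the two endpoints of $\ten{I}$. Replace the $(m+1)$-fold knot by an $m$-fold knot. Only block $i$ meets $\Omega_i$, and any $m$ consecutive terms of the new knot sequence also occur consecutively in the old one. So the new interval $\ten{I}$ yields no new forms. Now split the $m$-fold knot into $m$ distinct knots that are very close together. The strict inequalities persist, and Lemma \ref{lem_local} gives an admissible certificate of $L_{2\gamma}$ of size $M(\gamma)-1$. This contradiction proves the claim.

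Stop the contraction at the infimum of the times at which the set is not a certificate. The stopped set is a certificate with distinct knots. By Lemma \ref{lem_local}, some $\bk\in\ten{I}$ has $L_\gamma(P_\bk)<0$ along a sequence of times decreasing to the stopping time. So $\bk$ is a zero for the stopped set. Only its $i^{\rm th}$ block can depend on time. Hence this block contains a contracted knot, and $\bk$ is not flat at $i$. We end the round by marking all roots of $P_\bk$.

Marked knots never move again, so the pair $(i,k_i)$ stays active for $L_\gamma$. It differs from the pairs of earlier rounds, because its block contains a knot that was unmarked. By Theorem \ref{thm_count}, the number of rounds is $R=O(N^5\chi)$. At the end, at most $NR$ knots are marked, and no gap has $m+1$ consecutive unmarked knots. Thus
$$
|T|\le N+NR+m(NR+d)=O(N^7\chi).
$$
Finally, $T\cup S$ is a certificate of $L_\gamma$ by Lemma \ref{lem_refine}(i). It is also a certificate of $\lambda E-\gamma J$, since block forms are nonnegative at knots. So it is a certificate of their sum $L$.
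\end{proof}

\section{A Polynomial-Time Algorithm}

The proof of Theorem \ref{thm_short} starts from an exponentially large knot set. However, the mere existence of a short certificate bounds the length of the following refinement process, in which $C$ is a sufficiently large absolute constant.

\begin{algorithm}[htbp]
\caption{A knot certificate of a Hankel tensor.}
\label{alg_cert}
\begin{algorithmic}[1]
\Require A rational functional $L$ with $\|L\|\le1$; a rational $\delta\in(0,1/2]$;
\Ensure A certificate of $L$, or the assertion $\mu(L)<\delta$;
\State $T=S$; $\chi=N\log N+\log(1/\delta)$;
\For{$t=1,\dots,\lceil CN^7\chi^2\rceil$}
\State Apply Theorem \ref{thm_check}, and return $T$ if it is a certificate;
\State Otherwise, take $\bk$ with $L(P_\bk)<0$;
\State In each block of $P_\bk$, bisect the $m-1$ arcs between consecutive roots, and add the midpoints to $T$;
\EndFor
\State Assert that $\mu(L)<\delta$;
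\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm_alg}
Algorithm \ref{alg_cert} is correct, and its running time is polynomial in $N$ and the bit lengths of $L$ and $\delta$.
\end{theorem}

\begin{proof}
Each iteration adds at most $N$ knots and increases their dyadic depth by at most one. This gives the bound on the running time. It remains to show that a certificate is returned when $\mu(L)\ge\delta$.

Apply Theorem \ref{thm_short} to $\frac12\big(L-\frac{\delta}{4N}E\big)$, with $\delta/4$ in place of $\delta$. By \eqref{eq_omega}, we obtain $K=O(N^7\chi)$ knots on whose block forms $L\ge\delta\omega/(4N)$. Move these knots to distinct points of $\mathbb{D}_j$, keeping their cyclic order and displacing each by $O(K2^{-j})$. The block forms change by $O(NK2^{-j})$. So, for some $j=O(\chi)$, we get a certificate $T^*\subset\mathbb{D}_j$ with $K$ knots.

In every iteration that does not return, one of the bisected arcs has a point of $T^*$ in its interior. Otherwise, $P_\bk$ would be a block form of $T\cup T^*$, and Lemma \ref{lem_refine}(i) would give $L(P_\bk)\ge0$. The bisected arcs are dyadic intervals, and none is bisected twice. Each point of $T^*$ is interior to at most $j$ dyadic intervals. Hence there are at most $jK=O(N^7\chi^2)$ such iterations.
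\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
After rescaling $L$ and $\varepsilon$, we may assume that $\|L\|\le1$ and work with $\mu(L)$ in place of $\lambda_Z(\ten{H})$. The last statement of the theorem follows from Theorems \ref{thm_check} and \ref{thm_alg}.

Let $\lambda_*=\min_{p\ne0}L(p^m)/E(p^m)$. Then $|\lambda_*|\le1/\omega$, the numbers $\lambda_*$ and $\mu(L)$ have the same sign, and
\begin{equation}\label{eq_compare}
2N\lambda_*\le\mu(L)\le\omega\lambda_*\qquad\text{if }\lambda_*\le0 .
\end{equation}
Let $\delta>0$. If $\lambda\le\lambda_*-\delta/4$, then $\mu(L-\lambda E)\ge\omega\delta/4$. So Algorithm \ref{alg_cert}, applied to a rescaling of $L-\lambda E$, either finds a certificate or shows that $\lambda_*<\lambda+\delta/4$. By bisection, in time polynomial in the input length and $\log(1/\delta)$, we find
\begin{equation}\label{eq_bisect}
\lambda\le\lambda_*\le\lambda+\delta\quad\text{together with a certificate $T$ of }L-\lambda E .
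\end{equation}
Take $\delta=\varepsilon/(4N)$. If $\lambda\ge-2\delta$, then (b) holds. Otherwise, $\mu(L)\le-\varepsilon_0$ with $\varepsilon_0=\omega\delta$, and we construct $p$ with $L(p^m)<0$ one linear factor at a time.

Compute \eqref{eq_bisect} again, with $\delta=\varepsilon_0\omega/(2^{N+3}N^2)$. By the integral formula in the proof of Lemma \ref{lem_refine}(iii), $\lambda_*$ is attained at a product $p$ of $d$ factors $\sin(\theta-r_i)$. Lemma \ref{lem_refine}(ii) gives $\widehat p$, with all roots in $T$, such that
$$
(L-\lambda E)(\widehat p^{\,m})\le2^N(L-\lambda E)(p^m)\le2^{N+1}N\delta .
$$
Since $\lambda\le-\varepsilon_0/(2N)$ and $E(\widehat p^{\,m})\ge\omega$, we get $L(\widehat p^{\,m})\le-\varepsilon_0\omega/(4N)$. Hence one of the functionals $L_j(f)=L(\ell_j^mf)$ on $V_{N-m}$, with $\theta_j\in T$, satisfies $\mu(L_j)\le-\varepsilon_0\omega/(4N)$.

Applying \eqref{eq_compare} and \eqref{eq_bisect} to each $L_j$, we find a knot with $\mu(L_j)\le-2\varepsilon_1$, where $\varepsilon_1/\varepsilon_0$ is moderate. When $d=1$, this is just an evaluation. Round that knot to dyadic depth $O(\log(N/\varepsilon_1))$, keeping $\mu(L_j)\le-\varepsilon_1$, and repeat with $L_j$ and $\varepsilon_1$. At each of the $d$ stages, the logarithm of the inverse tolerance grows by $O(N\log N)$. So all bit lengths stay polynomial. The product of the $d$ chosen linear forms is a positive multiple of $p_\bx$ for a rational $\bx$, and $\ten{H}\bx^m<0$.
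\end{proof}

The cone of positive semi-definite Hankel tensors is dual to the closed cone of sums of $m^{\rm th}$ powers of binary forms of degree $d$, which was studied by Reznick \cite{Reznick}. Thus we also obtain an algorithm for the latter cone.

\begin{corollary}\label{cor_opt}
For rational data, the following can be computed to within $\varepsilon$, in time polynomial in $m$, $n$, and the bit lengths of the data and $\varepsilon$:
\begin{itemize}
\item[(i)] the minimum and the maximum of $\ten{H}\bx^m/\ten{G}\bx^m$, where $\ten{H}$ and $\ten{G}$ are Hankel tensors and $\lambda_Z(\ten{G})\ge\varepsilon$;
\item[(ii)] the Euclidean distance, in coefficients, from $f\in V_N$ to the cone of sums of $m^{\rm th}$ powers.
\end{itemize}
\end{corollary}

\begin{proof}
For (i), apply Theorem \ref{thm_main} to $\pm\ten{H}-\lambda\ten{G}$ with tolerance $\varepsilon^2/4$, and bisect in $\lambda$.

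For (ii), the distance is the maximum of $-L(f)$ over the convex body $\{{\bf h}:\mu(L)\ge0,\ \|{\bf h}\|_2\le1\}$. By \eqref{eq_omega}, this body contains a ball of moderate radius around a known multiple of $E$. If $\mu(L)\ge-\delta$, then $L+(\delta/\omega)E$ is positive semi-definite. So Theorem \ref{thm_main} gives a weak membership oracle for the body. For a convex body with known inner and outer balls, weak membership in polynomial time implies weak linear optimization in polynomial time \cite[Section 4.3]{GLS}.
\end{proof}

\section{Examples}

We give two examples of certificates and one application to structured matrices.

\begin{example}
The augmented Vandermonde decomposition \cite{DQW} of a strong Hankel tensor writes $L$ as a positive combination of point evaluations. The augmented term is the evaluation at $\theta=\pi/2$. Since block forms are nonnegative at knots, any knot set containing these points is a certificate.
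\end{example}

\begin{example}
Let $m=4$, $n=2$, and ${\bf h}=[1,0,-\frac16,0,1]^\top$, as in \cite{LQX}. This tensor is not strong, because $h_2<0$. We have $L(\sin^4(\theta-r))=\frac58+\frac38\cos4r$. Polarizing this identity, we find that on the block forms of the eight knots $j\pi/8$, the functional $L$ takes only the two values
$$
\frac5{24}\Big(1+\frac1{\sqrt2}\Big)\pm\frac3{8\sqrt2}.
$$
Both are positive, so these knots form a certificate.
\end{example}

\begin{example}
Computing the $\ell_4$ operator norm of a general matrix to a given accuracy is NP-hard \cite{HO}. Consider a rational weighted Cauchy matrix $A=\big(a_ib_j/(s_i-t_j)\big)$ with $n$ columns, distinct $t_j$, and nonzero $b_j$. Put
$$
\Pi(s)=\prod_j(s-t_j),\qquad p(s)=\Pi(s)\sum_j\frac{b_jx_j}{s-t_j}.
$$
As $\bx$ ranges over $\mathbb{R}^n$, $p$ ranges over the polynomials of degree at most $n-1$, and
$$
\|\bx\|_m^m=\sum_j\frac{p(t_j)^m}{(b_j\Pi'(t_j))^m},\qquad\|A\bx\|_m^m=\sum_i\frac{a_i^m\,p(s_i)^m}{\Pi(s_i)^m}.
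$$
Both are Hankel forms in the coefficients of $p$. The first is positive definite, and it has a positive lower bound on the unit sphere of polynomial bit length. By Corollary \ref{cor_opt}(i), the norm $\max\|A\bx\|_m/\|\bx\|_m$ can be computed to within $\varepsilon$ in time polynomial in $m$, the input length, and $\log(1/\varepsilon)$, for every even $m$.
\end{example}

\section{A Conjecture on the Size of Certificates}

The bound in Theorem \ref{thm_short} grows logarithmically as the tensor approaches the boundary of the cone. In our proof, this growth comes only from the number of cells. For strong Hankel tensors it does not occur, since their Vandermonde decompositions have at most $N/2+1$ terms. We expect that it can always be removed.

\bigskip
\noindent{\bf Conjecture.} Every positive definite Hankel tensor of even order $m$ and dimension $n$ has a certificate whose number of knots is bounded by a polynomial in $m$ and $n$ alone.

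\end{document}
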